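# A nearly optimal inertial CQ algorithm for split feasibility problems with a Gaussian operator and a planted solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the split feasibility problem $x\in C$, $Ax\in Q$, where $A$ is an $M\times N$ Gaussian matrix and a solution is planted independently of $A$. The closed convex set $C$ is arbitrary. The set $Q$ satisfies a codimension condition that is automatic for an equation $Ax=b$. For bounded $N/M$ and $M\gtrsim\varepsilon^{-8/3}\log(1/\varepsilon)$, we give an algorithm that, with high probability, reaches relative residual $\varepsilon$ after $O(\varepsilon^{-2/3}\log^3(1/\varepsilon))$ projections and matrix–vector products. For general operators the optimal order is $\varepsilon^{-1}$. We assume neither uniqueness, nor an error bound, nor a margin from the phase transition. We also show that no algorithm improves the exponent $2/3$ in high dimension.

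**Keywords:** average-case complexity, CQ algorithm, Gaussian comparison, inertial technique, split feasibility problem

**MSC:** 47J25; 60B20; 65K10; 90C25; 90C60

## 1 | INTRODUCTION

Given closed convex sets $C\subset\mathbb R^N$, $Q\subset\mathbb R^M$ and a matrix $A$, the split feasibility problem (SFP) of Censor and Elfving [1] is to

$$\text{find } x\in C \text{ such that } Ax\in Q. \tag{1}$$

Byrne's CQ algorithm [2] solves it with the projections $P_C,P_Q$ and products with $A$ and $A^\top$. Moudafi [3] replaced the two sets by zero sets of monotone operators, which gives the split monotone variational inclusion problem.

For the latter problem, Zhou, Tan and Li [4] proved strong convergence of two algorithms. These combine inertia, the adaptive step size of López et al. [5] and Yamada's hybrid steepest descent method [6]. Their theorems contain no rate. Their evidence for speed is numerical, and both of their finite-dimensional experiments are built from Gaussian matrices. In one of them, the iteration counts barely change with the dimension. This raises a question: *how fast can a split problem with a Gaussian operator be solved, uniformly in the dimension and in the constraint set?*

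For a general operator the answer is known. Suppose that a solution lies within distance $R$ of the starting point. Nesterov's method [7,8] finds $x\in C$ with $\operatorname{dist}(Ax,Q)\le\varepsilon R$ in $O(\|A\|/\varepsilon)$ iterations, and Nemirovsky [9] showed that this is optimal even for linear equations. Step sizes of Polyak type, such as that of [5], do not improve the worst-case order of the gradient method for smooth convex minimization [10].

For a Gaussian operator, two kinds of improvement are known.

- Projected gradient methods converge linearly when the number of measurements exceeds the statistical dimension [11] of the tangent cone by a margin; see Oymak, Recht and Soltanolkotabi [12]. These estimates degenerate at the phase transition.
- For unconstrained least squares, orthogonal polynomials give exact average-case rates [13,14]. In the critical case $M=N$, order $\varepsilon^{-2/3}$ iterations suffice. This analysis requires the iteration to be linear.

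To our knowledge, no bound of smaller order than $\varepsilon^{-1}$ was known to hold uniformly over convex constraints.

We show that, in the planted Gaussian model, the exponent $2/3$ holds for **every** closed convex set $C$. Under assumptions (A1)–(A4) of Sect. 3, and for $M\gtrsim\varepsilon^{-8/3}\log(1/\varepsilon)$, Theorem 1 gives the complexity

$$O\big(L\,\varepsilon^{-2/3}\log^3(L/\varepsilon)\big),\qquad L=2+\sqrt{N/M}.$$

Theorem 2 shows that the exponent is optimal among all algorithms that access $A$ through matrix–vector products.

There is no dimension-free error bound in this model, because the smallest singular value of a square Gaussian matrix tends to zero. We use instead a strengthened weak duality inequality, (7) below. It leaves three possibilities along the Tikhonov regularization path:

1. The residual is already small.
2. The multiplier moves almost along a line and can be followed cheaply.
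3. Descent steps directed *away* from the starting point, or plain proximal steps, reduce the residual quickly.

The proof uses Gordon's comparison theorem [15] in the manner developed by Stojnic [16] and by Thrampoulidis, Oymak and Hassibi [17]. It also uses the proximal view of the method of multipliers [18] and Robinson's error bound argument [19]. The lower bound combines the polynomial calculation of [13,14] with a reduction to block Krylov methods in the spirit of Chewi et al. [20].

Section 2 collects the tools. Section 3 states the algorithms, and Sect. 4 analyzes them. Section 5 gives applications, and Sect. 6 proves the lower bound.

## 2 | PRELIMINARIES

For a nonempty closed convex set $D$, the symbols $d_D$, $P_D$, $N_D$ and $\sigma_D$ denote its distance function, projection, normal cone and support function. We write $B_r$ for the closed ball of radius $r$ about zero, and $\hat y=y/\|y\|$. Recall that

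$$d_D(w)=\max_{\|y\|\le1}\{\langle y,w\rangle-\sigma_D(y)\}.$$

The notation $X\lesssim Y$ means $X\le cY$, where $c$ depends only on the number $\theta$ in (A4) below.

An $\ell$-Lipschitz function of independent $\mathcal N(0,1/M)$ variables has variance at most $\ell^2/M$. It differs from its mean by more than $t$ with probability at most $2e^{-Mt^2/(2\ell^2)}$. An $M\times N$ matrix with such entries satisfies $\mathbb E\|A\|\le1+\sqrt{N/M}$.

**Lemma 1** (Gordon [15]; see [17, Theorem 3]). Let $A\in\mathbb R^{M\times N}$, $g\in\mathbb R^N$ and $h\in\mathbb R^M$ have independent $\mathcal N(0,1/M)$ entries. Let $x$ and $y$ range over compact sets, and let $\psi$ be continuous. Put

$$X=\langle y,Ax\rangle+\psi(x,y),\qquad Z=\|x\|\langle h,y\rangle+\|y\|\langle g,x\rangle+\psi(x,y).$$

Then, for every $t\in\mathbb R$,

$$\mathbb P\big(\min_x\max_yX<t\big)\le2\,\mathbb P\big(\min_x\max_yZ\le t\big),$$

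$$\mathbb P\big(\max_y\min_xX>t\big)\le2\,\mathbb P\big(\max_y\min_xZ\ge t\big).$$

The second inequality follows from the first by transposition and a change of sign. Neither requires convexity.

**Lemma 2** (Nesterov [7]; see [8, Theorem 10.42]). Let $\Phi\ge0$ be $1$-strongly convex on $\mathbb R^N$, with $\Lambda$-Lipschitz gradient and with minimizer $p^*$ over $C$. Put $\alpha=(\sqrt\Lambda-1)/(\sqrt\Lambda+1)$, take $p_{-1}=p_0\in C$, and set

$$\bar p_n=p_n+\alpha(p_n-p_{n-1}),\qquad p_{n+1}=P_C\big(\bar p_n-\Lambda^{-1}\nabla\Phi(\bar p_n)\big).$$

Then $\|p_n-p^*\|^2\le4(1-\Lambda^{-1/2})^n\Phi(p_0)$.

## 3 | PROPOSED ALGORITHMS

We make the following assumptions.

**(A1)** The entries of $A\in\mathbb R^{M\times N}$ are independent $\mathcal N(0,1/M)$ variables.

**(A2)** The closed convex sets $C\subset\mathbb R^N$, $Q_0\subset\mathbb R^M$ and the points $x^*\in C$, $z^*\in Q_0$, $a\in\mathbb R^N$ are nonrandom, and $\|a-x^*\|\le R$.

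**(A3)** $Q=b+Q_0$, where $b=Ax^*-z^*$.

**(A4)** For some $\theta\in(0,1]$, the tangent cone $\mathcal T$ of $Q_0$ at $z^*$ satisfies $\mathbb E\,d_{\mathcal T}(h)^2\ge\theta^2$, where $h\sim\mathcal N(0,I_M/M)$.

Assumption (A4) says that the statistical dimension of $\mathcal T$ is at most $(1-\theta^2)M$. For the equation $Ax=b$ it holds with $\theta=1$.

The algorithm knows the starting point $a$ and the numbers $R$ and $\theta$. It does not know $x^*$ or $z^*$. By scaling we take $R=1$. We write

$$f(x)=d_Q(Ax),\qquad \Omega=\{x\in C:f(x)=0\}.$$

Given $\varepsilon\in(0,1)$, choose the parameters as follows.

**(C1)** $s=2^{-J}$, where $J$ is the least positive integer with $3s^3\le\varepsilon$. Also $m=2J+6$ and $L=2+\sqrt{N/M}$.

**(C2)** $\omega=\nu s^4$, $\beta_k=2^{-k}\omega$ and $\tau_j=2^{3-j}/s$. The constant $\nu\in(0,1]$ depends only on $\theta$ and is fixed in (15).

**(C3)** The working accuracy is $\varrho=s^3/(8L(m+1))$.

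For $u\in\mathbb R^N$, $w\in\mathbb R^M$ and $\lambda>0$, let

$$S(u,w,\lambda)=\operatorname*{argmin}_{x\in C}\Big\{\tfrac12\|x-u\|^2+\tfrac1{2\lambda}d_Q(Ax+w)^2\Big\}.$$

The *multiplier* of $x=S(u,w,\lambda)$ is $y=\lambda^{-1}(I-P_Q)(Ax+w)$. Put $Tu=S(u,0,\omega)$. The mapping $T$ is proximal, hence nonexpansive.

---

**Algorithm 1** (inertial CQ iteration for $S(u,w,\lambda)$)

Set $\Lambda=1+L^2/\lambda$, $\alpha=(\sqrt\Lambda-1)/(\sqrt\Lambda+1)$ and $p_{-1}=p_0=P_Ca$. Repeat

$$\bar p_n=p_n+\alpha(p_n-p_{n-1}),$$

$$p_{n+1}=P_C\Big(\bar p_n-\Lambda^{-1}\big[\bar p_n-u+\lambda^{-1}A^\top(I-P_Q)(A\bar p_n+w)\big]\Big).$$

---

**Algorithm 2**

1. Let $\bar x^0=Ta$, with multiplier $\bar y^0$. Compute $x^0\in C$ and $y^0$ within $\varrho$ of these vectors.

2. For $k=1,\dots,J$, let $v=y^{k-1}/\|y^{k-1}\|$, or any unit vector if $y^{k-1}=0$. For $t\in\mathbb R$ let
$$x(t)=S(a,\omega tv,\beta_k+\omega),$$
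with multiplier $y(t)$. Let $\bar t$ solve $t=\langle v,y(t)\rangle$. Compute $x^k\in C$ and $y^k$ within $\varrho$ of $\bar x^k=x(\bar t)$ and $\bar y^k=y(\bar t)$.

3. For each $k=0,\dots,J$ and each of the two vectors $u\in\{0,\ a-x^k\}$, set $z_{-1}=x^k$ and compute
$$z_j=T(z_{j-1}-\tau_ju),\qquad j=0,\dots,m. \tag{2}$$
Each value of $T$ is approximated within $\varrho$ by a point of $C$.

4. Among the points $x^k$ and the final points of Step 3, return one with the least value of $f$.

---

Step 2 is a proximal multiplier step that penalizes only the motion orthogonal to the previous multiplier. Step 3 has the form of hybrid steepest descent, with a selection direction found by the algorithm itself.

Both algorithms commute with the translation $(x,z)\mapsto(x-x^*,z-Ax^*)$. **In the rest of this section and in Sect. 4 we therefore take $x^*=0$.** Then $C$ and $Q$ are nonrandom, both contain zero, and $\|a\|\le1$.

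If $x=S(u,w,\lambda)$ has multiplier $y$ and $z=P_Q(Ax+w)$, the optimality conditions read

$$x=P_C(u-A^\top y),\qquad y\in N_Q(z),\qquad Ax-z=\lambda y-w. \tag{3}$$

**Lemma 3.**

(i) If $(x,z,y)$ and $(x',z',y')$ satisfy the first two relations of (3) with the same $u$, then
$$\langle(Ax-z)-(Ax'-z'),\,y-y'\rangle\le-\|x-x'\|^2.$$

(ii) If $x=S(u,0,\lambda)$ and $p\in\Omega$, then
$$\langle u-x,x-p\rangle\ge f(x)^2/\lambda,\qquad \|x-p\|^2+2f(x)^2/\lambda\le\|u-p\|^2.$$

*Proof.* Part (i) follows from firm nonexpansiveness of $P_C$ and monotonicity of $N_Q$. For (ii), relation (3) gives

$$\langle u-x,x-p\rangle\ge\langle y,Ax-Ap\rangle\ge\langle y,Ax-z\rangle=f(x)^2/\lambda.$$

Expanding $\|u-p\|^2$ gives the second inequality. ∎

**Lemma 4.** Algorithm 2 is well defined. If $\|A\|\le L$, it can be carried out within a prescribed budget of $O(L\varepsilon^{-2/3}\log^3(L/\varepsilon))$ projections and products with $A$ or $A^\top$. The constant depends only on $\nu$.

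*Proof.* By (3) and Lemma 3(i), the map $t\mapsto y(t)$ is Lipschitz with constant $\omega/(\beta_k+\omega)\le1-s/2$. Hence $\bar t$ exists and is unique, and $t\mapsto x(t)$ is $L$-Lipschitz. Lemma 3(ii) gives $\|y(0)\|\le\omega^{-1/2}$, so $|\bar t|\le2/(s\sqrt\omega)$.

The number $t-\langle v,y(t)\rangle$ has the sign of $t-\bar t$ and modulus at least $s|t-\bar t|/2$. If $y(t)$ is evaluated with error $\varrho'$, a bisection test can therefore be wrong only when $|t-\bar t|\le2\varrho'/s$. Take $\varrho'=s\varrho/(8L)$. Then $O(\log(L/s))$ evaluations of $x(t)$ and $y(t)$ to accuracy $\varrho'$ give the accuracy required in Step 2.

Altogether, Algorithm 2 evaluates $S$ at most $O(\log^2(L/s))$ times, always with $\lambda\ge\omega$. The inputs and the inverse accuracies are bounded by a fixed polynomial in $L/s$. This follows from the bound on $\bar t$, from (3), from $\|Tu\|\le\|u\|$, and from the fact that the multiplier is an $(L/\lambda)$-Lipschitz function of $x$. By Lemma 2, each evaluation takes $O(Ls^{-2}\log(L/s))$ iterations of Algorithm 1. ∎

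## 4 | CONVERGENCE ANALYSIS

For nonzero $x\in\mathbb R^N$ and $y\in\mathbb R^M$, put

$$\kappa(x)=\langle a,\hat x\rangle,\qquad \kappa^*(y)=\langle Aa,\hat y\rangle.$$

For $r\ge0$ let $q(r)=(\mathbb E\,d_Q(rh)^2)^{1/2}$. This function is convex and $1$-Lipschitz, with $q(0)=0$. Since $Q\subset\mathcal T$, we have $q(r)\ge\theta r$. Moreover $q^2$ has a $2$-Lipschitz derivative. Hence, for $r>0$ and $r'\ge0$,

$$\theta\le q'(r)\le1,\qquad q(r')-q(r)\le\frac{q(r')^2-q(r)^2}{2q(r)}\le q'(r)(r'-r)+\frac{(r'-r)^2}{2\theta r}. \tag{4}$$

The next lemma is the only part of this section that uses randomness.

**Lemma 5.** There is an absolute constant $c$ such that, with probability at least $1-c\,\omega^{-3}e^{-M\omega^2/c}$, we have $\|A\|\le L$ and the following property.

For every $x\in C$ with $0<r=\|x\|\le1$ and every unit vector $y$, there are $x'\in C$ and $z'\in Q$ with $\|x'\|\le r+\omega$, $\|x'-a\|\le\|x-a\|+\omega$ and

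$$\langle y,Ax'-z'\rangle\le f(x)-\frac{\theta r}{4}\big(q'(r)\kappa(x)-\kappa^*(y)\big)^2+\omega. \tag{5}$$

*Proof.* Put $\xi=\omega/20$, and choose a unit vector $e$ with $a=\|a\|e$. Map $C\cap B_1$ into the plane by

$$x\mapsto\big(\langle e,x\rangle,\ \|x-\langle e,x\rangle e\|\big).$$

Cover the image by $O(\xi^{-2})$ closed squares of diameter $\xi$, and call their nonempty preimages *cells*. For each real $\zeta$, the function $\|x+\zeta a\|$ varies by at most $\xi$ on a cell.

Let $Q_1=Q\cap B_{L+6}$. Since $0\in Q$, the functions $d_{Q_1}$ and $d_Q$ agree on $B_{L+6}$.

Fix a cell $E$, a point $x_E\in E$ and $\zeta\in[-2,2]$. Put

$$r_\zeta=\|x_E+\zeta a\|,\qquad r_0=\|x_E\|,\qquad w_E=-\mathbb E\min_{x\in E}\langle g,x\rangle\ge0.$$

By concentration, outside an event of probability $ce^{-M\xi^2/c}$ we have $\|h\|\le2$, and each of the numbers

$$\langle g,a\rangle,\quad \min_{x\in E}\langle g,x\rangle+w_E,\quad d_Q(r_0h)-q(r_0),\quad d_Q(r_\zeta h)-q(r_\zeta)$$

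has modulus at most $\xi$. We apply Lemma 1 twice, with $\psi=-\sigma_{Q_1}(y)$.

First let $x\in E$ and $\|y\|\le1$. Choosing $y$ to attain $d_{Q_1}(\|x\|h)$ shows that $\min_x\max_yZ\ge q(r_0)-w_E-4\xi$.

Next let $x\in E+\zeta a$ and $\|y\|=1$. Choosing $x$ to minimize $\langle g,x\rangle$ shows that $\max_y\min_xZ\le q(r_\zeta)-w_E+6\xi$.

Thus, outside an event of probability $4ce^{-M\xi^2/c}$,

$$\min_{x\in E}d_{Q_1}(Ax)\ge q(r_0)-w_E-5\xi,$$

$$\max_{\|y\|=1}\ \min_{x'\in E,\ z'\in Q_1}\langle y,A(x'+\zeta a)-z'\rangle\le q(r_\zeta)-w_E+7\xi.$$

Take a union bound over the cells and over a $\xi$-net of $[-2,2]$. Include the events $\|A\|\le L$ and $\|Aa\|\le2$. Now eliminate $w_E$ between the last two inequalities, and use that $q$ is $1$-Lipschitz. For every $x\in C\cap B_1$, every unit $y$ and every $|\zeta|\le2$, we obtain $x'$ in the same cell as $x$ and $z'\in Q$ such that

$$\langle y,Ax'-z'\rangle\le f(x)+q(\|x+\zeta a\|)-q(\|x\|)-\zeta\kappa^*(y)+17\xi. \tag{6}$$

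The bounds on $\|x'\|$ and $\|x'-a\|$ hold because $x$ and $x'$ lie in one cell.

With $r'=\|x+\zeta a\|$ we have $|r'-r|\le|\zeta|$ and $r'-r\le\zeta\kappa(x)+\zeta^2/(2r)$. By (4),

$$q(r')-q(r)\le\zeta q'(r)\kappa(x)+\zeta^2/(\theta r).$$

Choose $\zeta=\frac{\theta r}{2}\big(\kappa^*(y)-q'(r)\kappa(x)\big)$. Then $|\zeta|\le3/2$, and (6) gives (5). ∎

From now on we work on the event of Lemma 5. Define the dual function and the gap by

$$\phi(y)=\inf_{x\in C,\ z\in Q}\big\{\tfrac12\|x-a\|^2+\langle y,Ax-z\rangle\big\},$$

$$G(x,y)=\tfrac12\|x-a\|^2+\|y\|f(x)-\phi(y).$$

For $x\in C$, the function $G(x,\cdot)$ is convex and nonnegative. Inserting the pair $(x',z')$ of Lemma 5 in the infimum gives

$$G(x,y)\ge\frac{\theta r\|y\|}{4}\big(q'(r)\kappa(x)-\kappa^*(y)\big)^2-\omega(\|y\|+3) \tag{7}$$

whenever $x\in C$, $0<r=\|x\|\le1$ and $y\ne0$.

For $0<\beta\le\omega$ let $x_\beta=S(a,0,\beta)$, with multiplier $y_\beta$. Put $r=\|x_\beta\|$ and $Y=\|y_\beta\|$. If $r>0$, put also $\mu=\kappa(x_\beta)-r$. By (3) and Lemma 3(ii),

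$$f(x_\beta)=\beta Y,\qquad G(x_\beta,y_\beta)=0,\qquad \mu r=\langle a-x_\beta,x_\beta\rangle\ge Yf(x_\beta). \tag{8}$$

In particular $r\le1$ and $\|a-x_\beta\|\le1$.

We call $\beta$ *solved* if $f(x_\beta)\le s^3$. Otherwise we call it *steep* if $\mu>s$, and *flat* if $\mu\le s$. Since $\beta\le s^4$, relation (8) shows that a flat parameter satisfies

$$1/s<Y<r/s^2,\qquad \beta Y^2>s^2,\qquad r>s,\qquad \beta>s^5. \tag{9}$$

In particular $\beta_J=\nu s^5$ is not flat.

**Lemma 6.** Let $\beta$ be flat. Then $Y\le\|y_{\beta/2}\|\le2Y$. Moreover, there is $c_0$, depending on $\theta$ but not on $\nu$, such that

$$Y\,\|\hat y-\hat y_\beta\|\le c_0/s \tag{10}$$

for $y=y_{\beta/2}$, and also for every $y$ with $Y/2\le\|y\|\le2Y$ and $G(x_\beta,y)\le s^2$.

*Proof.* Let the indices $1$ and $2$ refer to $\beta$ and $\beta/2$. Write $f_i=f(x_i)$ and $\kappa_i=\kappa(x_i)$, and put

$$\Delta=\tfrac12\|x_2-a\|^2-\tfrac12\|x_1-a\|^2.$$

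By (9), the error term in (7) is at most $5s^2$ whenever $\|y\|\le2Y$.

*Step 1: elementary bounds.* From $G(x_i,y_i)=0$ we get

$$G(x_2,y_1)=\Delta-Y_1(f_1-f_2),\qquad G(x_1,y_2)=Y_2(f_1-f_2)-\Delta.$$

Both numbers are nonnegative, and their sum is $\beta(Y_2-Y_1)(Y_1-Y_2/2)$. Hence $Y\le Y_2\le2Y$, $f_1\ge f_2>0$, and

$$G(x_2,y_1)\le\Delta,\qquad G(x_1,y_2)\le\Delta. \tag{11}$$

Let $\Phi_1,\Phi_2$ be the $1$-strongly convex objectives that define $x_1,x_2$. Then

$$\Delta=2[\Phi_1(x_2)-\Phi_1(x_1)]+[\Phi_2(x_1)-\Phi_2(x_2)]\ge\tfrac32(r_1-r_2)^2. \tag{12}$$

Direct expansion gives

$$\begin{aligned}\Delta&=\tfrac12r_1^2+\mu_1r_1-\tfrac12r_2^2-\mu_2r_2\\&=\tfrac12(r_1-r_2)^2+\mu_1(r_1-r_2)+r_2(\kappa_1-\kappa_2).\end{aligned}\tag{13}$$

If $r_2>r_1$, the first expression and $\Delta\ge0$ imply $\mu_2\le\mu_1\le s$ and $r_2\le2r_1$.

*Step 2: $\Delta\lesssim r/Y$.* Put $\rho=\min\{r_1,r_2\}$ and $\tilde x_i=\rho\hat x_i\in C$. Convexity and $f(0)=0$ give $f(\tilde x_i)\le f_i$. By Step 1,

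$$\tfrac12\|\tilde x_i-a\|^2-\tfrac12\|x_i-a\|^2=\tfrac12(r_i-\rho)^2+\mu_i(r_i-\rho)\le\Delta+s^2.$$

Thus $G(\tilde x_i,y_1)\le2\Delta+s^2$ for $i=1,2$. Apply (7) to both points. They have the same norm, and $q'(\rho)\ge\theta$, so

$$\rho Y(\kappa_1-\kappa_2)^2\lesssim\Delta+s^2.$$

Since $r_2\le2\rho$ and $\rho\le r$, relations (12) and (13) yield

$$\Delta\le\tfrac23\Delta+\tfrac12s^2+c\sqrt{(\Delta+s^2)\,r/Y},$$

with $c$ depending only on $\theta$. As $s^2<r/Y$, we obtain $\Delta\lesssim r/Y$.

*Step 3: the angle.* By (11) and Step 2, every $y$ in the statement satisfies $G(x_1,y)\lesssim r/Y$. By convexity, the same bound holds at $(y_1+y)/2$. Hence (7) gives

$$\big|\langle Aa,w\rangle-q'(r)\kappa_1\|w\|\big|\lesssim1\qquad\text{for } w=y_1,\ y,\ \tfrac12(y_1+y).$$

The first term is linear in $w$, and $q'(r)\kappa_1\ge\theta r$. Therefore

$$\frac Y6\|\hat y-\hat y_1\|^2\le\frac{\|y\|\,\|y_1\|\,\|\hat y-\hat y_1\|^2}{2(\|y\|+\|y_1\|)}\le\|y\|+\|y_1\|-\|y+y_1\|\lesssim\frac1r.$$

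Multiplying by $Y$ and using $Y/r<s^{-2}$ proves (10). ∎

We now fix the constants:

$$c_1=4c_0+6,\qquad H=2\theta^{-3/2}, \tag{14}$$

$$\nu=\min\{(4c_1)^{-2},\ (16H)^{-6}\},\qquad \delta=\nu^{1/3}s^2. \tag{15}$$

**Lemma 7.** Let $k_*\le J$ be the first index for which $\beta_{k_*}$ is not flat. For $0\le k\le k_*$ and $\beta=\beta_k$,

$$\|\bar x^k-x_\beta\|^2+\beta\|\bar y^k-y_\beta\|^2\le s^2/64,$$

$$G(x_\beta,\bar y^k)\le s^2,\qquad f(\bar x^k)\le f(x_\beta)+s^3.$$

*Proof.* The claims are trivial for $k=0$. Suppose that they hold for $k-1<k_*$, and put $Y'=\|y_{\beta_{k-1}}\|$.

By (9), $Y'>2$ and $\|\bar y^{k-1}-y_{\beta_{k-1}}\|\le Y'/8$. Thus Lemma 6, at the parameter $\beta_{k-1}$, applies to both $\bar y^{k-1}$ and $y_\beta$. Since $\varrho\le1$, the unit vector $v$ used at index $k$ lies within $3/Y'$ of the direction of $\bar y^{k-1}$. Let $P$ be the orthogonal projection onto $v^\perp$. Then

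$$d:=\|Py_\beta\|\le2Y'\|\hat y_\beta-v\|\le c_1/s.$$

Write $(\bar x,\bar z,\bar y)$ for the triple in (3) at $t=\bar t$. The choice of $\bar t$ gives

$$A\bar x-\bar z=\beta\bar y+\omega P\bar y. \tag{16}$$

Compare it with the triple of $x_\beta$ by Lemma 3(i):

$$\|\bar x-x_\beta\|^2+\beta\|\bar y-y_\beta\|^2\le\omega\langle P\bar y,y_\beta-\bar y\rangle\le\omega d^2/4\le s^2/64.$$

This is the first claim. The inner product is nonnegative, so also $\|P\bar y\|\le d$. By (16),

$$f(\bar x)\le\beta Y+\sqrt\beta\,s/8+\omega d\le f(x_\beta)+s^3.$$

Finally, $(\bar x,\bar z)$ attains the infimum that defines $\phi(\bar y)$, so the vector (16) is a supergradient of $\phi$ at $\bar y$. Hence

$$\begin{aligned}G(x_\beta,\bar y)&=\phi(y_\beta)-\phi(\bar y)+\beta Y(\|\bar y\|-Y)\\&\le-\beta(Y-\|\bar y\|)^2+\omega d^2/4\le s^2.\end{aligned}$$

∎

It remains to treat a steep parameter.

**Lemma 8.** Let $\beta$ be steep, let $\|\tilde x-x_\beta\|\le s/4$, and put $u=a-\tilde x$. For every $\rho\in[s,r]$, at least one of the following statements holds.

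- $(\mathrm a_\rho)$ For all $x\in C$ with $\|x\|\ge\rho$, we have $\langle u,x\rangle\ge\frac s4\|x\|-\frac{H^2}{s}f(x)$.
- $(\mathrm b_\rho)$ For all $x\in C\cap B_{2\rho}$, we have $d_\Omega(x)\le4f(x)/\delta$.

*Proof.* Consider the closed convex set $D=A(C\cap B_{2\rho})-Q$.

Suppose first that $B_{\delta\rho}\subset D$. Let $x\in C\cap B_{2\rho}$ with $w=(I-P_Q)Ax\ne0$. There are $x'\in C\cap B_{2\rho}$ and $z'\in Q$ with $Ax'-z'=-\delta\rho\,\hat w$. For $t=f(x)/(f(x)+\delta\rho)$, the point $(1-t)x+tx'$ belongs to $\Omega$. Its distance from $x$ is at most $4\rho t\le4f(x)/\delta$. This proves $(\mathrm b_\rho)$.

Otherwise, separation gives a unit vector $y$ with $\langle y,w\rangle\ge-\delta\rho$ for all $w\in D$. Let $x\in C$ with $\|x\|\ge\rho$, and apply (5) to $\rho\hat x$. Since $\omega\le\delta\rho\le\rho$ and $f(\rho\hat x)\le\rho f(x)/\|x\|$, we get

$$\frac\theta4\big(q'(\rho)\kappa(x)-\kappa^*(y)\big)^2\le\frac{f(x)}{\|x\|}+2\delta. \tag{17}$$

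This applies in particular to $x_\beta$. As $\beta$ is steep, $Y>1/(\nu s)$, and (8) gives $f(x_\beta)/r\le\mu/Y\le\nu\mu^2$. Comparing (17) for $x$ and for $x_\beta$, and using (15), we obtain

$$|\kappa(x)-\kappa(x_\beta)|\le H\Big(\sqrt{f(x)/\|x\|}+\sqrt\nu\,\mu+2\sqrt{2\delta}\Big)\le H\sqrt{f(x)/\|x\|}+\frac\mu4.$$

Now $\kappa(x_\beta)=r+\mu$ and $\|\tilde x\|\le r+s/4$. Therefore

$$\langle u,x\rangle\ge\|x\|\big(\kappa(x)-\|\tilde x\|\big)\ge\frac s2\|x\|-H\sqrt{\|x\|f(x)}\ge\frac s4\|x\|-\frac{H^2}{s}f(x).$$

This is $(\mathrm a_\rho)$. ∎

**Lemma 9.** Let $\beta$ be steep and $\|\tilde x-x_\beta\|\le s/4$. For at least one $u\in\{0,\ a-\tilde x\}$, the exact iteration (2) with $z_{-1}=\tilde x$ satisfies $f(z_m)\le s^3$.

*Proof.* By Lemma 3(ii), $f(Tw)\le\sqrt{\omega/2}\;d_\Omega(w)$ for every $w$. It therefore suffices to prove

$$d_\Omega(z_{m-1}-\tau_mu)\le2s. \tag{18}$$

The same estimate and (15) show that

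$$d_\Omega(Tw)\le\tfrac14d_\Omega(w)\qquad\text{if }(\mathrm b_\rho)\text{ holds and }\|Tw\|\le2\rho. \tag{19}$$

*Case 1: either $r\le s$, or $r>s$ and $(\mathrm b_r)$ holds.* Take $u=0$. Then $\|z_j\|\le r+s/4$ for all $j$. If $r\le s$, this gives (18). Otherwise (19) applies at every step, so $d_\Omega(z_{m-1})\le2\cdot4^{-m}\le s$.

*Case 2: $r>s$ and $(\mathrm a_r)$ holds.* Take $u=a-\tilde x$, so that $\|u\|\le2$. Property $(\mathrm a_\rho)$ persists when $\rho$ increases. Let $\rho$ be the smallest of the numbers $1,\frac12,\dots,s$ for which it holds.

We claim that

$$\|z_j\|\le\sigma_j:=\max\{2^{-j},\rho\},\qquad j\ge-1. \tag{20}$$

This is true for $j=-1$. Suppose that it holds at $j-1$ and fails at $j$. Lemma 3(ii) with $p=0$ gives

$$\|z_j\|^2+\tau_j\langle u,z_j\rangle+f(z_j)^2/\omega\le(\sigma_j+2^{-j})\|z_j\|.$$

On the other hand, $(\mathrm a_\rho)$ and completion of the square give

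$$\tau_j\langle u,z_j\rangle+f(z_j)^2/\omega\ge2^{1-j}\|z_j\|-16\nu H^4\,4^{-j}.$$

Since $\|z_j\|>\sigma_j$ and $16\nu H^4\le1$, these two inequalities imply $\|z_j\|<2^{-j}$. This contradiction proves (20).

If $\rho=s$, then (20) and $2\tau_m=s/4$ give (18).

If $\rho>s$, then $(\mathrm a_{\rho/2})$ fails. Hence $s\le\rho/2<r$, and Lemma 8 gives $(\mathrm b_{\rho/2})$. We show that

$$d_\Omega(z_j)\le16\cdot2^{-j}/s.$$

When $2^{-j}\ge\rho$, this follows from (20). For later indices we have $z_j\in B_\rho$, and (19) gives inductively

$$d_\Omega(z_j)\le\tfrac14\big(d_\Omega(z_{j-1})+2\tau_j\big)\le12\cdot2^{-j}/s.$$

The left side of (18) is thus at most $48\cdot2^{-m}/s\le s$.

By Lemma 8, the two cases are exhaustive. ∎

**Theorem 1.** Assume (A1)–(A4), and let $0<\varepsilon<1$. There is a constant $c$, depending only on $\theta$, with the following property. Algorithm 2, with the parameters (C1)–(C3), uses at most

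$$c\,L\,\varepsilon^{-2/3}\log^3(L/\varepsilon),\qquad L=2+\sqrt{N/M},$$

projections onto $C$ and $Q$ and products with $A$ and $A^\top$. With probability at least

$$1-c\,\varepsilon^{-4}\exp\big(-M\varepsilon^{8/3}/c\big),$$

it returns a point $x\in C$ with $d_Q(Ax)\le\varepsilon R$.

*Proof.* Lemma 4 gives the cost. Since $\omega$ is comparable to $\varepsilon^{4/3}$, the event of Lemma 5 has the stated probability. Work on this event, and take $k=k_*$ from Lemma 7.

If $\beta_k$ is solved, then $f(x^k)\le2s^3+L\varrho\le\varepsilon$.

If $\beta_k$ is steep, then $\|x^k-x_{\beta_k}\|\le s/8+\varrho\le s/4$, so Lemma 9 applies with $\tilde x=x^k$. Because $T$ is nonexpansive, the computed final point of the successful run lies within $(m+1)\varrho$ of the exact one. Its residual is at most $s^3+L(m+1)\varrho\le\varepsilon$.

In either case Step 4 returns a point of $C$ with residual at most $\varepsilon$. Undoing the scaling gives the factor $R$. ∎

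**Remark 1.**

(I) For bounded $N/M$, and $M$ as large as Theorem 1 requires, the CQ objective $\frac12d_Q(Ax)^2$ is $O(R^2n^{-3})$ after $n$ operations, up to logarithms. The optimal order for general operators is $R^2n^{-2}$.

(II) The theorem bounds the residual. It does not bound the distance to $x^*$, which need not be identifiable, and it does not select a prescribed element of $\Omega$.

(III) The constants are large and have not been optimized. We make no claim about practical running times.

## 5 | THEORETICAL APPLICATIONS

In each corollary, $A$ satisfies (A1), the planted data and the starting point $a$ are nonrandom, and $\|a-x^*\|\le R$. The cost and the success probability are those of Theorem 1.

### 5.1 | Constrained linear equations and signal recovery

Take $Q_0=\{0\}$, so that $\theta=1$.

**Corollary 1.** Let $C$ be any closed convex set, let $x^*\in C$, and put $b=Ax^*$. Algorithm 2 finds $x\in C$ with $\|Ax-b\|\le\varepsilon R$. The constant $c$ is absolute.

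The corollary covers $\ell_1$ balls, nuclear norm balls, boxes, the nonnegative orthant and the semidefinite cone. It needs no relation between $M$ and the sparsity or rank of $x^*$.

**Remark 2.** The signal recovery experiment in [4] uses a Gaussian matrix $A_0$ with orthonormalized rows and $M=N/2$. Its noise-free version reduces to Corollary 1. Indeed, let $M\le N/2$, draw an independent matrix $\Gamma$ as in (A1), and put $W=(\Gamma\Gamma^\top)^{1/2}$. By the polar decomposition, $WA_0$ satisfies (A1). The smallest singular value of $W$ is at least $1/4$, except with probability exponentially small in $M$. So one may solve $WA_0x=Wb$ and lose a factor of at most four in the residual, at the price of additional products with $W$.

### 5.2 | Linear inequalities

Take $Q_0=\mathbb R^M_+$. If $z^*$ has $k$ zero coordinates, then $\mathbb E\,d_{\mathcal T}(h)^2=k/(2M)$.

**Corollary 2.** Let $C$ be any closed convex set and let $x^*\in C$. Put $b=Ax^*-z^*$, where $z^*\ge0$ has at least $2\theta^2M$ zero coordinates. Algorithm 2 finds $x\in C$ with $\|(b-Ax)_+\|\le\varepsilon R$.

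### 5.3 | Split monotone variational inclusion problems

Let $F_1,F_2$ be nonrandom inverse strongly monotone mappings, and let $\mathcal B_1,\mathcal B_2$ be nonrandom maximal monotone operators. Consider

$$0\in(F_1+\mathcal B_1)(x),\qquad 0\in(F_2+\mathcal B_2)(Ax-b).$$

For small $\gamma>0$, the mappings $W_i=(I+\gamma\mathcal B_i)^{-1}(I-\gamma F_i)$ are nonexpansive. Their fixed point sets are the zero sets of $F_i+\mathcal B_i$; see [3,4].

**Corollary 3.** Let $x^*\in\operatorname{Fix}W_1$, $z^*\in\operatorname{Fix}W_2$ and $b=Ax^*-z^*$. Suppose that $Q_0=\operatorname{Fix}W_2$ satisfies (A4), as it does when $z^*$ is its only point. Suppose also that the projections onto both fixed point sets are available. Then Algorithm 2 finds $x$ with

$$x=W_1x,\qquad \|(I-W_2)(Ax-b)\|\le2\varepsilon R.$$

*Proof.* Apply Theorem 1 with $C=\operatorname{Fix}W_1$, and use $\|(I-W_2)z\|\le2d_{Q_0}(z)$. ∎

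The projections do not involve $A$. The corollary does not bound the number of evaluations of $W_i$ needed to compute them.

## 6 | COMPARISON WITH ARBITRARY ALGORITHMS

Consider any randomized algorithm that knows $C$ and $b$, makes $n$ adaptively chosen products with $A$ or $A^\top$, and returns a point $x\in C$. Its other computations are unrestricted.

**Theorem 2.** For every $n$ there is $M_0$ with the following property. Let $N\ge M\ge M_0$, let $A$ satisfy (A1), and put $C=\mathbb R^M\times\{0\}$. For every such algorithm there is a nonrandom unit vector $x^*\in C$ such that, for $b=Ax^*$,

$$\|Ax-b\|\ge(n+2)^{-3/2}$$

with probability at least $1/2$.

*Proof.* The last $N-M$ columns of $A$ can be simulated by the algorithm, so we may assume $N=M$. By averaging, it suffices to treat $x^*$ uniformly distributed on the unit sphere and independent of $A$.

Write $A=U\tilde AV^\top$ and $x^*=V\tilde x$. Here $(\tilde A,\tilde x)$ has the same law as $(A,x^*)$, and $U,V$ are independent Haar orthogonal matrices. Condition on $(\tilde A,\tilde x)$ and on the random choices of the algorithm.

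We reveal $U$ and $V$ on growing subspaces $\mathcal U$ and $\mathcal V$, starting with $\mathcal U=\operatorname{span}\{\tilde A\tilde x\}$ and $\mathcal V=\{0\}$. This determines $b$. At each stage, $U$ and $V$ are conditionally uniform isometries between the unrevealed orthogonal complements.

Suppose that the algorithm asks for $Av$. If $v$ has a nonzero component orthogonal to $V\mathcal V$, then $V^\top$ sends this component to a uniformly distributed direction in $\mathcal V^\perp$. Generate that direction by projecting a fresh vector $g_j\sim\mathcal N(0,I/M)$ onto $\mathcal V^\perp$, and add $g_j$ to $\mathcal V$. Now $V^\top v$ is known. Add $\tilde AV^\top v$ to $\mathcal U$ and reveal its image, which is the answer.

Treat products with $A^\top$ symmetrically, using fresh vectors $g_j'$. Treat the output like the argument of one more product with $A$.

Put $K=\tilde A^\top\tilde A$. By induction,

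$$V^\top x-\tilde x=p(K)\tilde x+\sum_{j=1}^{n+1}p_j(K)g_j+\sum_{j=1}^{n+1}p'_j(K)\tilde A^\top g'_j,$$

where $p,p_j,p_j'$ are polynomials of degree at most $n$, and $p(0)=-1$.

Consider the vectors $\tilde AK^k\tilde x$, $\tilde AK^kg_j$ and $\tilde AK^k\tilde A^\top g_j'$ for $0\le k\le n$. As $M\to\infty$, their Gram matrix converges in probability to a block diagonal matrix. This follows from independence and the Marchenko–Pastur theorem [21]. The blocks are moment matrices of $\pi(dt)$ or $t\,\pi(dt)$, where $\pi$ is the probability measure on $[0,4]$ with density proportional to $\sqrt{t(4-t)}$. They are positive definite.

Hence, with probability tending to one and simultaneously for all choices of the polynomials,

$$\|Ax-b\|^2\ge\tfrac12\int p^2\,d\pi.$$

The orthonormal polynomials of $\pi$ are the Chebyshev polynomials of the second kind in the variable $t/2-1$. The one of degree $k$ has modulus $k+1$ at $t=0$. By the Cauchy–Schwarz inequality,

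$$\int p^2\,d\pi\ge\Big(\sum_{k=0}^n(k+1)^2\Big)^{-1}\ge\frac3{(n+2)^3}.$$

The event used here does not depend on the algorithm, so neither does $M_0$. ∎

## 7 | CONCLUSION

For planted Gaussian split feasibility problems satisfying (A4), with fixed $\theta$ and bounded $N/M\ge1$, the high-dimensional complexity of reaching relative residual $\varepsilon$ is $\varepsilon^{-2/3}$ up to logarithmic factors. In this sense an arbitrary convex constraint costs no more than a square Gaussian linear system, and both cost polynomially less than the worst case.

We have not determined whether (A4), the logarithms or the factor $\sqrt{N/M}$ can be removed. Noisy data and access to monotone operators through fixed resolvents alone are also outside the present results.

## References

1. Censor Y, Elfving T. A multiprojection algorithm using Bregman projections in a product space. *Numer Algorithms*. 1994;8:221–239.
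2. Byrne C. Iterative oblique projection onto convex sets and the split feasibility problem. *Inverse Problems*. 2002;18:441–453.
3. Moudafi A. Split monotone variational inclusions. *J Optim Theory Appl*. 2011;150:275–283.
4. Zhou Z, Tan B, Li S. Adaptive hybrid steepest descent algorithms involving an inertial extrapolation term for split monotone variational inclusion problems. *Math Methods Appl Sci*. 2022;45:8835–8853.
5. López G, Martín-Márquez V, Wang F, Xu HK. Solving the split feasibility problem without prior knowledge of matrix norms. *Inverse Problems*. 2012;28:085004.
6. Yamada I. The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*. Elsevier; 2001:473–504.
7. Nesterov Y. *Introductory Lectures on Convex Optimization*. Kluwer; 2004.
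8. Beck A. *First-Order Methods in Optimization*. SIAM; 2017.
9. Nemirovsky AS. Information-based complexity of linear operator equations. *J Complexity*. 1992;8:153–175.
10. He C, Gao W, Jiang B, Udell M, Zhang S. New results on the Polyak stepsize: tight convergence analysis and universal function classes. arXiv:2512.06231.
11. Amelunxen D, Lotz M, McCoy MB, Tropp JA. Living on the edge: phase transitions in convex programs with random data. *Inf Inference*. 2014;3:224–294.
12. Oymak S, Recht B, Soltanolkotabi M. Sharp time–data tradeoffs for linear inverse problems. *IEEE Trans Inf Theory*. 2018;64:4129–4158.
13. Pedregosa F, Scieur D. Acceleration through spectral density estimation. *Proceedings of ICML*; 2020.
14. Cunha L, Gidel G, Pedregosa F, Scieur D, Paquette C. Only tails matter: average-case universality and robustness in the convex regime. *Proceedings of ICML*; 2022.
15. Gordon Y. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In: *Geometric Aspects of Functional Analysis*. Lecture Notes in Math 1317. Springer; 1988:84–106.
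16. Stojnic M. A framework to characterize performance of LASSO algorithms. arXiv:1303.7291.
17. Thrampoulidis C, Oymak S, Hassibi B. Regularized linear regression: a precise analysis of the estimation error. *Proceedings of COLT*; 2015:1683–1709.
18. Rockafellar RT. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Math Oper Res*. 1976;1:97–116.
19. Robinson SM. An application of error bounds for convex programming in a linear space. *SIAM J Control*. 1975;13:271–273.
20. Chewi S, de Dios Pont J, Li J, Lu C, Narayanan S. Query lower bounds for log-concave sampling. *Proceedings of FOCS*; 2023.
21. Marchenko VA, Pastur LA. Distribution of eigenvalues for some sets of random matrices. *Math USSR Sb*. 1967;1:457–483.
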